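# Pallet loading with identical boxes is #P-hard in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-dimensional pallet loading problem asks how many copies of one box fit into a rectangular container, with edges parallel to those of the container and all six orientations allowed. An instance consists of six integers written in binary. We prove that the problem is #P-hard under deterministic polynomial-time Turing reductions. Consequently, its feasibility version is not in NP unless the polynomial hierarchy collapses. The same holds for deciding whether given numbers of rectangles of two types, with 90-degree rotations allowed, fit into one rectangular bin. For both three-dimensional pallet loading and two-dimensional bin packing with two types, it remains #P-hard to approximate the optimum within an additive error of $\mathrm{opt}^{1-\epsilon}$, for any fixed $0<\epsilon<1$. The planar problem with a single rectangle type remains open.

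## 1. Introduction

The pallet loading problem (PLP) asks for the largest number of copies of a rectangle that fit into a larger rectangle, when rotations by 90 degrees are allowed. We study its three-dimensional form.

**PLP3** Given a box with integer sides $\alpha,\beta,\gamma$ and a container with integer sides $A,B,H$, how many copies of the box can be packed into the container?

**FPLP3** Given the same data and an integer $k$, can $k$ copies be packed?

We also study the planar counterpart of bin packing with two weights.

**2D-BP2** Given $n_1$ rectangles of one type and $n_2$ of another, how many $A\times B$ bins are needed to pack them all?

**2D-FBP2** Given the same data, is one bin enough?

In all four problems the items are placed parallel to the sides of the container, in any such orientation, and all numbers are integers written in binary.

A packing may contain exponentially many items, so it is not evident that a feasible instance has a short certificate. Filippi and Agnetis [6] pointed out that this difficulty is common to two problems: one-dimensional bin packing with a fixed number $C$ of weights, and PLP. For $C=2$, the first had been solved in polynomial time by McCormick, Smallwood and Spieksma [15]. Filippi and Agnetis gave a faster algorithm for that case, and a polynomial algorithm with additive error $C-2$ for every fixed $C$. Membership in NP was left open both for $C\ge3$ and for PLP.

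The one-dimensional question has since been answered in the affirmative. Eisenbrand and Shmonin [5] showed that polynomially many bin patterns suffice. Goemans and Rothvoss [9] gave a polynomial algorithm for fixed $C$, and Koana and Kumabe [11] recently proved fixed-parameter tractability in $C$.

Much less is known on the geometric side. PLP is solved for pallets that are sufficiently large relative to the box [1] and for guillotine layouts [20], but its complexity is open [4, 16]. The three-dimensional problem has been approached by heuristics and recursive constructions [8, 13]; see [2] for a survey of container loading. The classical hardness proofs for packing and tiling store the instance either in a long list of item sizes [12] or in the shape of a complicated region [7, 17]. The same is true of the recent result for tiling with three fixed rectangles [23]. Neither device is available for one box in one container, and to our knowledge no hardness result was known for PLP3.

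We show that FPLP3 and 2D-FBP2 are #P-hard under deterministic polynomial-time Turing reductions (Theorems 1 and 2). Unless the polynomial hierarchy collapses, neither problem is in NP. So the question raised in [6] has a negative answer as soon as PLP is given either a third dimension or a second rectangle type with prescribed multiplicities. The approximation result of [6] does not carry over either: an additive error of $\mathrm{opt}^{1-\epsilon}$ is as hard to achieve as the exact optimum (Theorem 3).

The idea is to make a packing evaluate the divisor sum

$$\Phi(N,q)\equiv\sum_{d=2}^{q}\lceil N/d\rceil .$$

We choose the sides so that every horizontal line in a good cross-section meets one exceptional rectangle, and only a limited number of these rectangles can lie above one another. Their possible positions come from a numerical semigroup with two generators. The semigroup becomes gradually denser away from the walls, and each successive stretch of it contributes one term of $\Phi$. We then show that $\Phi$ is #P-hard, because a short arc of a hyperbola can imitate a prescribed parabola.

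Several ingredients have precedents. Diagonal layouts are familiar in pallet loading heuristics [16]. Lemma 4 is a counting version of a reduction of Manders and Adleman [14]. Local polynomial approximation of $N/d$ is classical in the divisor problem, and is used algorithmically in [19]. Schulz and Telha [18] used divisors in an interval to prove hardness, under randomized reductions, of a replenishment problem with two items.

Section 2 fixes the terminology. Section 3 contains the construction and treats two rectangle types. Section 4 treats identical boxes and approximation, and Section 5 discusses what remains open.

## 2. Preliminaries

A *packing* is a family of axis-parallel items that lie in the container and have pairwise disjoint interiors. Coordinates may be real. We write $\mathrm{opt}$ for the optimal value of an instance.

A problem is *#P-hard* if every function in #P can be computed in deterministic polynomial time with an oracle for it. Such a problem is in particular NP-hard under Turing reductions. We use two published results: counting the perfect matchings of a bipartite graph is #P-hard [22], and the polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$ [21].

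Given distinct positive integers $\alpha,\beta,\gamma$, a *face* is a rectangle whose width and height are two different members of $\{\alpha,\beta,\gamma\}$. A *side sum* is a combination of $\alpha,\beta,\gamma$ with nonnegative integer coefficients. The following observation is standard [10].

*Remark 1.* In a packing of faces into $[0,A]\times[0,B]$, we may assume that all corner coordinates are side sums. Indeed, let $\varphi(x)$ be the largest side sum not exceeding $x$, and move each lower left corner $(x,y)$ to $(\varphi(x),\varphi(y))$. If $w$ is a side and $x+w\le x'$, then $\varphi(x)+w\le\varphi(x')$. Hence the result is again a packing.

## 3. Two different rectangles

We begin with a one-dimensional spacing problem whose optimum is essentially $\Phi(N,q)$. We then embed it in a planar packing problem and prove that $\Phi$ is hard.

### 3.1. A spacing problem

Fix integers $N\ge1$ and $q\ge2$, and put

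$$p\equiv(N+1)q+1,\qquad n\equiv2(q-1),\qquad L\equiv np .$$

Let

$$S\equiv\{ip+jq:\ i,j\in\mathbb Z_{\ge0}\},\qquad U\equiv\{x\in S:\ L-x\in S\}.$$

A subset of $U$ is *spaced* if it contains $0,p,2p,\dots,np$ and any two of its elements differ by at least $q+1$. Let $\mu(N,q)$ be the largest size of a spaced set. Since these multiples of $p$ form a spaced set, $n+1\le\mu(N,q)\le L+1$.

**Lemma 1.** *For all $N\ge1$ and $q\ge2$,*

$$\mu(N,q)=1+2(q-1)(N+1)-2\Phi(N,q).$$

*Proof.* Since $p$ leaves remainder 1 modulo $q$, a nonnegative integer $x$ satisfies

$$x\in S\iff (x\bmod q)\,p\le x. \tag{1}$$

In particular, $S$ contains every integer that is at least $(q-1)p=L/2$. Thus $U$ agrees with $S$ on $[0,L/2]$, and it is symmetric about $L/2$.

The multiples of $p$ divide the problem into independent parts. For $0\le v\le q-2$, let $F_v$ be the largest number of steps in an increasing walk through $S$ from $vp$ to $(v+1)p$, each step having length at least $q+1$. Then $\mu(N,q)=1+2\sum_v F_v$. Setting $d\equiv v+2$, it suffices to prove that

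$$F_v=N+1-\lceil N/d\rceil. \tag{2}$$

Call $\lfloor x/q\rfloor$ the *level* of $x$ and $x\bmod q$ its *offset*. By (1), an integer in $[vp,(v+1)p)$ belongs to $S$ exactly when its offset is at most $v$. The endpoints $vp$ and $(v+1)p$ have offsets $v$ and $v+1$, and their levels differ by $N+1$. A step has length at least $q+1$ in exactly two cases:

- it raises the level by at least 2 (a *long* step);
- it raises the level by 1 and increases the offset (a *short* step).

Consider a walk with $F$ steps, of which $r$ are long. Counting levels gives $F-1\le N-r$.

The first step is long. Otherwise it would reach an offset greater than $v$, hence the final point, whose level is higher by $N+1\ge2$. So the walk splits into $r$ groups, each consisting of a long step followed by short steps. The bounds on the offsets allow at most $v$ short steps in a group, except that the last group may have $v+1$. Hence $F-1\le r(d-1)$.

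Adding $d-1$ times the first inequality to the second gives $d(F-1)\le(d-1)N$. Therefore $F\le N+1-\lceil N/d\rceil$.

Conversely, let $r\equiv\lceil N/d\rceil$ and $s\equiv N+1-2r$. From $d\ge2$ and $N\le rd$ we get $0\le s\le rv+1$. Form $r$ groups, each starting with a step that raises the level by 2 and lands at offset 0. Distribute among them $s$ further steps, each raising both level and offset by 1, with at most $v+1$ in the last group and at most $v$ in every other group. Finally, raise the offset of the last point to $v+1$; this does not shorten the last step. The walk ends at $(v+1)p$ and has $r+s=N+1-r$ steps, which proves (2). □

For example, if $N=q=3$ then $p=13$ and $L=52$. A largest spaced set is $\{0,6,13,18,22,26,30,34,39,46,52\}$.

### 3.2. Two key lemmas

Fix also an integer $m\ge n+1$. We define a planar instance $I(N,q,m)$ in two stages. Its *coarse* dimensions are

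$$g\equiv L+1,\qquad a\equiv g(q+1)-1,\qquad b\equiv gq,\qquad c\equiv gp,$$

$$A_0\equiv a+nc=a+gL,\qquad B_0\equiv mab .$$

The actual dimensions are obtained by scaling and a small perturbation. Let

$$E\equiv2aA_0+p,\qquad T\equiv3EA_0B_0,\qquad\sigma\equiv qE-p,$$

and put

$$\alpha\equiv Ta,\qquad\beta\equiv Tb+1,\qquad\gamma\equiv Tc+E,$$

$$A\equiv\alpha+n\gamma=TA_0+nE,\qquad B\equiv TB_0+a .$$

Note that $\beta<\alpha<\gamma$, $E>a$ and $\sigma>2aA_0$. The *target area* is

$$Z\equiv Tab\,\bigl(mA-(m-n-1)\sigma\bigr).$$

All these integers can be computed in time polynomial in $\log(Nqm)$.

Since $qc=pb$, we have $q\gamma-p\beta=\sigma$. Thus, for every integer $k$,

$$\alpha+kp\beta+(n-kq)\gamma=A-k\sigma. \tag{3}$$

Taking $k=1$ and using $n\ge q$, we obtain $A-\sigma\ge TA_0$. Consequently,

$$Z\ge T^2A_0B_0. \tag{4}$$

*Remark 2.* Given a side sum $s$, let $\bar s$ be the corresponding combination of $a,b,c$. Then $T\bar s\le s\le(T+E)\bar s$. Since $nE<T$ and $a<T$, the inequality $s\le A$ implies $\bar s\le A_0$, and $s\le B$ implies $\bar s\le B_0$. In either case,

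$$T\bar s\le s\le T\bar s+T/3,$$

so that $\bar s=\lfloor s/T\rfloor$.

The next two lemmas show that the target area can be reached exactly when $m\le\mu(N,q)$. The first uses only two of the three shapes of faces.

**Lemma 2.** *Let*

$$n_1\equiv ma+(m-n-1)pb,\qquad n_2\equiv b\bigl(mn-(m-n-1)q\bigr).$$

*Then $n_1\alpha\beta+n_2\alpha\gamma=Z+ma\alpha$. If $m\le\mu(N,q)$, then $n_1$ rectangles with sides $\alpha,\beta$ and $n_2$ rectangles with sides $\alpha,\gamma$ can be packed into $[0,A]\times[0,B]$.*

*Proof.* Using $a\beta=Tab+a$ and $b\alpha=Tab$, the total area is

$$ma\alpha+Tab\,\bigl(m\alpha+mn\gamma-(m-n-1)(q\gamma-p\beta)\bigr)=ma\alpha+Z .$$

Now suppose that $m\le\mu(N,q)$, and choose a spaced set $x_1<\dots<x_m$. For each $t$, write

$$x_t=ip+jq,\qquad L-x_t=i'p+j'q,$$

with nonnegative integer coefficients and $j,j'<p$. If $p$ divides $x_t$, then $j=j'=0$ and $i+i'=n$. Otherwise $j+j'=p$ and $i+i'=n-q$.

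Starting at abscissa 0, lay out consecutive intervals as follows:

- a *left part*, with $i$ intervals of length $\gamma$ and $j$ of length $\beta$;
- one interval $[\xi_t,\xi_t+\alpha]$, where $\xi_t\equiv i\gamma+j\beta$;
- a *right part*, with $i'$ intervals of length $\gamma$ and $j'$ of length $\beta$.

By (3), the total length is $A$ or $A-\sigma$. Since $\bar\xi_t=gx_t$ and $x_{t+1}\ge x_t+q+1$, Remark 2 gives

$$\xi_t+\alpha\le T\bigl(gx_t+g(q+1)-1\bigr)+T/3<Tgx_{t+1}\le\xi_{t+1}. \tag{5}$$

Let $G\equiv Tab$. We turn these intervals into the $t$th *band* of the packing.

- Over each interval of the left part, stack $b$ rectangles of height $\alpha$, between ordinates $(t-1)G+a$ and $tG+a$.
- Over $[\xi_t,\xi_t+\alpha]$, stack $a$ rectangles of height $\beta$, between ordinates $(t-1)G$ and $tG+a$.
- Over each interval of the right part, stack $b$ rectangles of height $\alpha$, between ordinates $(t-1)G$ and $tG$.

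Band $t$ rises above $tG$ only to the left of $\xi_t+\alpha$. Band $t+1$ descends below $tG+a$ only to the right of $\xi_{t+1}$. By (5), these two bands do not overlap. Nonconsecutive bands do not overlap because $a<G$, and the highest ordinate used is $mG+a=B$.

Exactly $m-n-1$ of the points $x_t$ are not multiples of $p$. So the two types of rectangles are used $n_1$ and $n_2$ times. □

The converse applies to arbitrary packings of faces, with no assumption on their structure.

**Lemma 3.** *If some packing of faces into $[0,A]\times[0,B]$ has area at least $Z$, then $m\le\mu(N,q)$.*

*Proof.* By Remark 1, assume that all corner coordinates are side sums. Replace each face $[x,x+w]\times[y,y+h]$ by its *coarse image*

$$[\bar x,\bar x+\bar w]\times[\bar y,\bar y+\bar h].$$

By Remark 2, this amounts to applying the nondecreasing map $s\mapsto\lfloor s/T\rfloor$ to all coordinates. The images therefore form a packing of $[0,A_0]\times[0,B_0]$, with integer corners. We divide this rectangle into $A_0$ unit columns and $B_0$ unit rows. A face *meets* a column or row if its image covers a unit square of it.

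*Step 1: the images leave no empty space.* Otherwise their area is at most $A_0B_0-1$. Since

$$(T+E)^2\le T^2+3ET=T^2\Bigl(1+\frac1{A_0B_0}\Bigr),$$

the area of the original packing is then at most $(T+E)^2(A_0B_0-1)<T^2A_0B_0$. This contradicts (4).

*Step 2: columns.* By Remark 2, the vertical line $x=T(i+\frac12)$ crosses the interior of every face that meets the column $[i,i+1]$. The heights of these faces thus sum to at most $B=TB_0+a$. By Step 1, their coarse heights sum to exactly $B_0$. If $k_\beta$ of them have height $\beta$ and $k_\gamma$ have height $\gamma$, it follows that

$$k_\beta+Ek_\gamma\le a .$$

Since $E>a$, no face has height $\gamma$, and each column meets at most $a$ faces of height $\beta$. In particular, every face of width $\alpha$ has height $\beta$.

*Step 3: rows.* Suppose that a row meets $l_\alpha,l_\beta,l_\gamma$ faces of widths $\alpha,\beta,\gamma$, respectively. By Step 1,

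$$l_\alpha a+l_\beta b+l_\gamma c=a+gL .$$

Reducing modulo $g$ shows that $g$ divides $l_\alpha-1$. Since $a\ge g$, we also have $0\le l_\alpha\le L+1=g$. Hence $l_\alpha=1$ and $l_\beta q+l_\gamma p=np$. Thus $l_\beta=kp$ and $l_\gamma=n-kq$ for some integer $k\ge0$, and by (3) the widths of these faces sum to $A-k\sigma$. Call the row *pure* if $k=0$.

The image of the unique face of width $\alpha$ in the row has only widths $b$ and $c$ on either side. Its left abscissa is therefore $gx$ for some $x\in U$. Call $x$ the *position* of the row. The position of a pure row is one of $0,p,\dots,np$.

If a row has position $x$ with $z-q\le x\le z$, where $z$ is an integer, then its face of width $\alpha$ meets the column $[gz,gz+1]$. By Step 2, that column meets at most $a$ such faces, and each of them meets $b$ rows. We conclude that

$$\text{for each integer } z,\text{ at most } ab \text{ rows have their position in }[z-q,z]. \tag{6}$$

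*Step 4: the number of pure rows.* Let $\nu$ rows be impure. A face of height $h$ has $h=T\bar h$ if $h=\alpha$, and $h=T\bar h+1$ if $h=\beta$. So the area of the packing is $T$ times the sum, over all rows, of the widths of the faces meeting the row, plus the total width of the faces of height $\beta$. By Step 2, the latter is at most $(T+E)aA_0\le2TaA_0$. Hence

$$T\bigl(B_0A-\sigma ab(m-n-1)\bigr)=Z\le T(B_0A-\sigma\nu)+2TaA_0 .$$

This gives $\sigma\bigl(\nu-ab(m-n-1)\bigr)\le2aA_0<\sigma$, so $\nu\le ab(m-n-1)$. At least $ab(n+1)$ rows are therefore pure. By (6), each of $0,p,\dots,np$ is the position of exactly $ab$ rows.

*Step 5: a spaced set.* List the positions of all rows in nondecreasing order as $y_1\le\dots\le y_{mab}$. By (6), $y_{i+ab}\ge y_i+q+1$ whenever both terms exist. Each of $0,p,\dots,np$ occupies $ab$ consecutive places in the list, and one of these places has an index divisible by $ab$. Thus $\{y_{ab},y_{2ab},\dots,y_{mab}\}$ is a spaced set of size $m$. □

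### 3.3. Hardness of the divisor sum

We first adapt the Chinese remainder construction of Manders and Adleman [14] so that it preserves the number of solutions.

**Lemma 4.** *The following problem is #P-hard. Given integers $M\ge3$ and $J\ge0$, and a polynomial $f(j)=f_2j^2+f_1j+f_0$ with integer coefficients $0\le f_i<M$ and $f_2\ne0$, count the integers $j\in[0,J]$ for which $M$ divides $f(j)$.*

*Proof.* Take a bipartite graph with $r\ge1$ edges and no isolated vertices, and number its vertices by distinct nonnegative integers. If the $i$th edge joins $v$ and $v'$, set $s_i\equiv(r+1)^v+(r+1)^{v'}$. Let $s\equiv\sum_v(r+1)^v$. No carries occur in base $r+1$, so the perfect matchings correspond to the sets $X\subseteq\{1,\dots,r\}$ with $\sum_{i\in X}s_i=s$.

Let $Q$ be the least power of 2 exceeding $\sum_i s_i$; note that $s\le\sum_is_i$. Let $\pi_1,\dots,\pi_r$ be the first $r$ odd primes. Let $M_i$ be the least power of $\pi_i$ exceeding $2rQ$, and put $M\equiv\prod_iM_i$.

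Since $M/M_i$ is odd, exactly two integers $t\in[1,2Q]$ make $tM/M_i$ congruent to $s_i$ modulo $Q$. They differ by $Q$, so one of them, say $t_i$, is not divisible by $\pi_i$. Define

$$h_i\equiv t_iM/M_i,\qquad h(X)\equiv\sum_{i\in X}h_i,\qquad h\equiv\sum_{i=1}^rh_i .$$

Then $h_i<M/r$, and so $h<M$.

Modulo $M_i$, the number $h(X)$ is congruent to $h$ if $i\in X$, and to 0 otherwise. Moreover, $\pi_i$ does not divide $h$. It follows that the numbers $h(X)$ are distinct. It also follows that $M_i$ divides $x(x-h)$ exactly when it divides $x$ or $x-h$. By the Chinese remainder theorem, the integers $x\in[0,h]$ for which $M$ divides $x(x-h)$ are precisely the numbers $h(X)$.

Finally, $h(X)$ is congruent to $s$ modulo $Q$ exactly when $\sum_{i\in X}s_i=s$. Also $h\bmod Q=\sum_is_i$, so $h\ge s$. Put $J\equiv\lfloor(h-s)/Q\rfloor$, and obtain $f$ by reducing the coefficients of $(s+Qj)(s+Qj-h)$ modulo $M$. Then $f_2\ne0$ because $M$ is odd and greater than 1, and the required count equals the number of perfect matchings. The construction takes polynomial time. □

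**Lemma 5.** *Given $M,J,f$ as in Lemma 4, let*

$$u\equiv(J+1)(f(J)+1),\qquad D\equiv Mu,\qquad N\equiv u\,f(-D).$$

*Then $N\ge1$ and $D\ge3$, and the number of integers $j\in[0,J]$ for which $M$ divides $f(j)$ equals*

$$\Phi(N+u,D+J)-\Phi(N,D+J)-\Phi(N+u,D-1)+\Phi(N,D-1). \tag{7}$$

*Proof.* Since $D\ge M>f_1$, we have $f(-D)=D(f_2D-f_1)+f_0>0$. Fix an integer $j\in[0,J]$ and $e\in\{0,1\}$, and put $z\equiv f(j)+e$. From

$$f(-D)-f(j)=(D+j)\bigl(f_2(D-j)-f_1\bigr)$$

we obtain

$$\frac{N+eu}{D+j}=u\bigl(f_2(D-j)-f_1\bigr)+\frac{uz}{D+j}.$$

The first term on the right is an integer that does not depend on $e$. As for the second, $0\le zj<u\le D+j$ implies

$$0\le\frac zM-\frac{uz}{D+j}=\frac{zj}{M(D+j)}<\frac1M .$$

Since $z$ is an integer, it follows that $\lceil uz/(D+j)\rceil=\lceil z/M\rceil$. Therefore

$$\Bigl\lceil\frac{N+u}{D+j}\Bigr\rceil-\Bigl\lceil\frac N{D+j}\Bigr\rceil=\Bigl\lceil\frac{f(j)+1}M\Bigr\rceil-\Bigl\lceil\frac{f(j)}M\Bigr\rceil .$$

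The right-hand side is 1 if $M$ divides $f(j)$, and 0 otherwise. Summing over $j$ gives (7). □

### 3.4. The reduction

Suppose that an oracle decides whether $m\le\mu(N,q)$, for any $N\ge1$, $q\ge2$ and $m\ge n+1$. The following procedure counts perfect matchings.

**Algorithm 1**

*Step 1.* From the graph, construct $M,J,f$ as in Lemma 4 and $u,D,N$ as in Lemma 5.

*Step 2.* For each of the four pairs of arguments in (7), compute $\mu$ by binary search with the oracle.

*Step 3.* Recover the four values of $\Phi$ from Lemma 1, and return (7).

Lemmas 1, 4 and 5 show that the answer is correct. All numbers have polynomial encoding length, and each binary search ranges over $[n+1,L+1]$. Hence the procedure runs in polynomial time. We record this fact.

**Lemma 6.** *Deciding whether $m\le\mu(N,q)$, for $N\ge1$, $q\ge2$ and $m\ge2q-1$ given in binary, is #P-hard.*

**Theorem 1.** *2D-FBP2 is #P-hard, even if the two types of rectangles have a side length in common.*

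*Proof.* Given $N,q,m$, construct $I(N,q,m)$ and take the rectangles and multiplicities of Lemma 2. These multiplicities are nonnegative because $n\ge q$. If $m\le\mu(N,q)$, the rectangles fit into one bin. Conversely, they are faces of total area at least $Z$, so if they fit then $m\le\mu(N,q)$ by Lemma 3. The result follows from Lemma 6. □

## 4. Identical boxes

With a single box there are no multiplicities to prescribe. However, Lemma 3 uses only the total area, and a container of suitable height turns area into a number of boxes.

Let $\Lambda$ be the largest area of a packing of faces into $[0,A]\times[0,B]$. It is an integer, and $\Lambda\le AB$.

**Lemma 7.** *Let $\alpha,\beta,\gamma$ be distinct and let $R$ be a positive integer. The PLP3 instance with box $\alpha\times\beta\times\gamma$ and container $A\times B\times R\alpha\beta\gamma$ has $\mathrm{opt}=R\Lambda$.*

*Proof.* Over a face with sides $w$ and $h$, stack boxes along their third side, which has length $\alpha\beta\gamma/(wh)$. Exactly $Rwh$ boxes fill the height of the container. Doing this for every face of an optimal planar packing gives $R\Lambda$ boxes.

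Conversely, consider a packing of $k$ boxes. Except at finitely many heights, its horizontal cross-section is a packing of faces, and so has area at most $\Lambda$. Integrating over the height gives $k\alpha\beta\gamma\le R\alpha\beta\gamma\,\Lambda$. □

### 4.1. Hardness of exact solution

**Theorem 2.** *FPLP3 and PLP3 are #P-hard. The same is true of packing identical boxes into a box in every fixed dimension greater than three.*

*Proof.* Given $N,q,m$, construct $I(N,q,m)$ and let $H\equiv\alpha\beta\gamma$. By Lemma 7, the container $A\times B\times H$ holds $Z$ boxes if and only if $\Lambda\ge Z$. By Lemmas 2 and 3, this happens if and only if $m\le\mu(N,q)$. Now apply Lemma 6.

In higher dimension, give both the box and the container additional sides of a common length $\omega>\max\{A,B,H\}$. The new sides of the box must then be parallel to the new sides of the container, so the optimum is unchanged. □

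**Corollary 1.** *If FPLP3 or 2D-FBP2 belongs to NP, or to any other level of the polynomial hierarchy, then the hierarchy collapses.*

*Proof.* If either problem belongs to $\Sigma_k^p$, then Theorems 1 and 2, together with Toda's theorem [21], give

$$\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\Sigma_k^p}\subseteq\Sigma_{k+1}^p. \qquad\square$$

### 4.2. No asymptotically exact algorithm

Both hardness results persist when a large additive error is tolerated.

**Theorem 3.** *Fix $0<\epsilon<1$. For each of PLP3 and 2D-BP2, it is #P-hard to compute a number that differs from $\mathrm{opt}$ by at most $\mathrm{opt}^{1-\epsilon}$.*

*Proof.* Let $\kappa\equiv\lceil1/\epsilon\rceil$. Given $N,q,m$, construct $I(N,q,m)$. We show that one such approximation decides whether $m\le\mu(N,q)$, so that Lemma 6 applies.

For PLP3, use Lemma 7 with $R\equiv(3AB)^\kappa$. If $m\le\mu(N,q)$, then $\mathrm{opt}\ge RZ$. Otherwise $\mathrm{opt}\le RZ-R$. The permitted error is at most

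$$(RAB)^{1-\epsilon}\le RAB/R^\epsilon\le R/3,$$

so the two cases can be distinguished.

For 2D-BP2, take $n_1,n_2$ from Lemma 2. Put $Y\equiv n_1\alpha\beta+n_2\alpha\gamma\ge Z$ and $R\equiv(3Y^2)^\kappa$, and use the multiplicities $Rn_1$ and $Rn_2$. If $m\le\mu(N,q)$, then $\mathrm{opt}\le R$. Otherwise Lemma 3 shows that each bin holds area at most $Y-1$, whence

$$\mathrm{opt}\ge\frac{RY}{Y-1}>R+\frac RY .$$

Each rectangle fits into a bin by itself, so $\mathrm{opt}\le R(n_1+n_2)\le RY$. The permitted error is therefore at most $(RY)^{1-\epsilon}\le R/(3Y)$, and again the two cases can be distinguished.

For fixed $\epsilon$, both values of $R$ have polynomial encoding length. □

## 5. Conclusions and further research needs

We have shown that packing identical boxes into a container is #P-hard, and so is packing two types of rectangles into one bin. Some comparisons and limitations are worth recording.

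- In one dimension, two weights can be handled with a logarithmic number of arithmetic operations [6] and three bin patterns [15], and any fixed number of weights can be handled in polynomial time [9]. In two dimensions, two types already exclude a polynomial algorithm with additive error $\mathrm{opt}^{1-\epsilon}$, unless $\mathrm P=\mathrm P^{\#\mathrm P}$.

- Corollary 1 limits every compact description of three-dimensional layouts, including block structures and recursive partitions. If such descriptions have polynomial size and can be checked and counted in polynomial time, then they miss the optimum on some instances, unless the polynomial hierarchy collapses.

- We have not settled planar PLP with a single rectangle type. Our construction needs three distinct lengths: two generate the semigroup, and the third is the width of the exceptional rectangles. For the same reason it does not cover boxes with a square face. Nor does it cover boxes that must be kept upright.

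- Our packings leave some space unused. They therefore do not determine the complexity of filling a container exactly with congruent bricks, the problem studied by de Bruijn [3].

- The instances contain exponentially many boxes, and our containers are very elongated. The results do not exclude an algorithm that is polynomial in the number of boxes, or a good additive approximation for containers of bounded aspect ratio.

- Our reductions are Turing reductions, and we do not know whether FPLP3 is NP-hard under many-one reductions. Rounding coordinates as in Remark 1 places FPLP3 in NEXP. Its exact position between #P-hardness and NEXP remains to be determined.
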